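# On Spurious Local Minima in Low Rank Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many entries of a low rank $d\times d\times d$ tensor can be missing before least squares on a product of Grassmannians acquires an incoherent spurious local minimum. In the worst case the answer is $d$, up to logarithmic factors. With fewer missing entries there is no such minimum, for any incoherent tensor and any pattern. In the other direction, we construct an orthogonally decomposable tensor of constant rank and condition number one that has a nondegenerate spurious local minimum at every sampling rate, from $Cd\log^5d$ entries observed to $Cd\log^5d$ entries missing. The minimum is less coherent than the truth, so a coherence penalty does not remove it. The same phenomenon occurs when the fitted rank is quadratic in the true rank. Thus the benign landscape of matrix completion does not extend to third order tensors at any useful sample size.

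## 1 Introduction

Consider recovering a tensor $\mathbf T\in\mathbb R^{d\times d\times d}$ of multilinear ranks $(r,r,r)$ from a random sample of its entries. Xia and Yuan (2019) do so by minimizing a function $F$ of three subspaces, namely the squared error on the sample of the best tensor whose fibers lie in those subspaces. For bounded rank, coherence and condition number, they prove that $d^{3/2}\operatorname{polylog}(d)$ entries make the truth the only incoherent stationary point in a small neighborhood. A spectral estimate supplies a starting point there, and a penalty keeps the iterates incoherent. Later analyses of nonconvex tensor completion also begin with a spectral estimate. See, e.g., Cai et al. (2022), Tong et al. (2022), Wang et al. (2023) and Luo et al. (2026).

There are good reasons to hope that the restriction to a neighborhood is unnecessary. Matrix completion was also analyzed locally at first (Keshavan et al., 2010). Its penalized least squares objective later turned out to have no spurious local minimum once $d\operatorname{polylog}(d)$ entries are observed (Ge et al., 2016, 2017; Chen and Li, 2019). For a fully observed tensor of low multilinear rank, Frandsen and Ge (2022) proved that Tucker decomposition has no spurious local minimum either, and they named tensor completion as an open direction. Cai et al. (2022) raised the corresponding issue for the CP format.

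We approach the problem from the fully observed end. *How many entries can be deleted before $F$ acquires an incoherent spurious local minimum?* The matrix theory suggests that nearly all of them can. We show instead that, in the worst case, the answer is
$$d\cdot(\log d)^{\pm O(1)}\quad\text{out of}\quad d^3 .$$
Once they appear, the spurious minima persist down to nearly the number of observations needed to identify $\mathbf T$. Under sampling with replacement, the model of Xia and Yuan (2019), they are present for every sample size $n\ge Cd\log^5d$, however large.

The construction uses the fact that the three ranks of a tensor need not agree. Let $\mathbf T$ consist of three diagonal blocks, each of ranks $(5,5,5)$. A fit with the correct total ranks $(15,15,15)$ can allocate them as
$$(9,3,3)+(3,9,3)+(3,3,9).\tag{1}$$
Each block then has spare directions in one mode and lacks directions in the other two. To capture a missed component, two spare directions must move to its block together, and the benefit is invisible to second order. With complete data the spare directions are free to move. With incomplete data they fit sampling fluctuations, and moving them has a cost of second order. We choose the shapes of the blocks so that each spare direction is most useful where it already is.

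Earlier negative results concern different settings. Yalçın et al. (2022) obtain spurious minima in matrix completion from specially designed observation patterns. Ben Arous et al. (2019) compute the expected number of local optima for a rank one tensor in Gaussian noise. Here the observations are exact and uniformly sampled. Two familiar techniques enter our proofs. One is the leave-one-out method, as used by Ma et al. (2020). The other is the use of a spare direction to test optimality, as in Journée et al. (2010) and Frandsen and Ge (2022).

Section 2 fixes notation, and Section 3 states the main results. Sections 4 and 5 present the two parts of the construction. Section 6 discusses its scope, and Section 7 contains the proofs.

## 2 Preliminaries

Write $\mathcal M_a(\mathbf A)$ for the mode-$a$ unfolding of a tensor $\mathbf A$. Its column space is the mode-$a$ *fiber space*, and the dimensions of the three fiber spaces are the multilinear ranks. We write $(\mathbf X,\mathbf Y,\mathbf Z)\cdot\mathbf C=\mathbf C\times_1\mathbf X\times_2\mathbf Y\times_3\mathbf Z$, and identify a subspace with an orthonormal basis of it.

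Let $\Lambda_{\min}(\mathbf A)$ and $\Lambda_{\max}(\mathbf A)$ be the extreme nonzero singular values among the three unfoldings, and let $\kappa=\Lambda_{\max}/\Lambda_{\min}$. The coherence of a subspace $\mathbf X\subset\mathbb R^d$ is
$$\mu(\mathbf X)=\frac{d}{\dim\mathbf X}\max_i\|\mathbf P_{\mathbf X}\mathbf e_i\|^2 ,$$
and $\mu(\mathbf A)$ is the largest coherence of a fiber space. The *leverage* $\ell(\mathbf A)$ is the largest value of $\|\mathbf P_{\mathbf X}\mathbf e_i\|^2$ over all $i$ and all three fiber spaces.

Let $N(\omega)$ count the observations of entry $\omega$. Under *sampling with replacement*, we draw $n$ independent uniform entries and put $p=n/d^3$. Under *independent sampling*, the $N(\omega)$ are independent Bernoulli$(p)$ variables. With weights $w=N/p$, define
$$L(\mathbf A)=\frac12\sum_\omega w(\omega)\big(A(\omega)-T(\omega)\big)^2,\qquad F(\mathbf X,\mathbf Y,\mathbf Z)=\min_{\mathbf C}L\big((\mathbf X,\mathbf Y,\mathbf Z)\cdot\mathbf C\big).$$
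Here $\mathbf X,\mathbf Y,\mathbf Z$ range over the Grassmannian $\mathcal G(d,R)$, for a fitted rank $R\ge r$. For $R=r$ this is, up to scale, the objective of Xia and Yuan (2019), with each draw counted once as in their formula for the core. The minimum of $F$ is zero. A local minimum with $F>0$ is *spurious*.

Tensors with given multilinear ranks form a smooth manifold (Koch and Lubich, 2010). Near a tensor $\mathbf A=(\mathbf X,\mathbf Y,\mathbf Z)\cdot\mathbf C$ with fiber spaces $\mathbf X,\mathbf Y,\mathbf Z$, it has the coordinates
$$(\mathbf X+\dot{\mathbf X},\mathbf Y+\dot{\mathbf Y},\mathbf Z+\dot{\mathbf Z})\cdot(\mathbf C+\dot{\mathbf C}),\qquad \mathbf X^\top\dot{\mathbf X}=\mathbf 0,\quad\mathbf Y^\top\dot{\mathbf Y}=\mathbf 0,\quad\mathbf Z^\top\dot{\mathbf Z}=\mathbf 0.\tag{2}$$
For $c>0$, call $\mathbf A$ a *$c$-stable minimum* if every smooth curve $\mathbf A(t)$ in this manifold with $\mathbf A(0)=\mathbf A$ satisfies
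$$\frac{d}{dt}L(\mathbf A(t))\Big|_{t=0}=0,\qquad \frac{d^2}{dt^2}L(\mathbf A(t))\Big|_{t=0}\ge c\|\mathbf A'(0)\|_{\rm F}^2 .$$

A stable minimum of ranks $(R,R,R)$ is a strict local minimum among tensors of ranks at most $R$, since ranks cannot drop nearby. Its fiber spaces also form a local minimum of $F$ with positive definite Hessian. Indeed, in the coordinates (2), $L$ has zero gradient and positive definite Hessian, and is quadratic in $\dot{\mathbf C}$. Minimizing out $\dot{\mathbf C}$ shows that $F$ is smooth near the origin, and its Hessian is a Schur complement.

## 3 Local Minima in Tensor Completion

Call a pair $r\le R$ *admissible* if there are integers $q\ge2$ and $h\ge0$ such that
$$R=q^2+2q+h,\qquad r\ge3q+3+h .$$
Every pair $r=R\ge15$ is admissible, with $q=3$. So is every pair with $r\le R\le r^2/25-1$. In that case, taking $q=\lfloor\sqrt{R+1}\rfloor-1$ gives $h\le2q+2$, and hence $3q+3+h\le5\sqrt{R+1}\le r$.

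**Theorem 1.** *Let $(r,R)$ be admissible and $\alpha\ge1$. There are constants $c,C>0$, depending only on $r$ and $\alpha$, with the following property. For each $d\ge C$ there is an orthogonally decomposable $\mathbf T\in\mathbb R^{d\times d\times d}$ of ranks $(r,r,r)$, with $\kappa(\mathbf T)=1$ and $\mu(\mathbf T)\le C\log d$, such that if*
$$n\ge Cd\log^5d\qquad\text{or}\qquad p(1-p)d^3\ge Cd\log^5d,$$
*under the respective sampling scheme, then with probability at least $1-d^{-\alpha}$ the loss has a $c$-stable minimum $\mathbf A$ of ranks $(R,R,R)$ satisfying*
$$\mu(\mathbf A)<\mu(\mathbf T),\qquad L(\mathbf A)>0,\qquad \frac{\|\mathbf A-\mathbf T\|_{\rm F}^2}{\|\mathbf T\|_{\rm F}^2}\ge1-\frac{3q+h}{r}.$$

The tensor does not depend on $n$ or $p$. The relative squared error is at least $2/5$ when $r=R=15$. With the second choice of $q$, it tends to one as $r=R$ grows.

A local minimum survives the addition of any nonnegative penalty that vanishes at it. Since $\mu(\mathbf A)<\mu(\mathbf T)$, Theorem 1 therefore applies to the penalized objective of Xia and Yuan (2019), for every penalty weight and every valid coherence bound. It also applies to the factored Tucker objective, with or without a nonnegative penalty that vanishes on balanced factors.

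The next result shows that the number of missing entries in Theorem 1 is optimal up to logarithmic factors. It is deterministic and involves no condition number.

**Theorem 2.** *Let $\mathbf T$ have ranks at most $R$ and coherence at most $\mu$. Suppose that every entry outside a set $\mathcal E$ is observed exactly once, no entry in $\mathcal E$ is observed, and*
$$|\mathcal E|\le\frac{d}{100\mu R}.$$
*Then at every local minimum of $F$ whose three subspaces have coherence at most $\mu$, the fitted tensor equals $\mathbf T$. In particular, $F$ has no spurious local minimum when $\mathcal E$ is empty.*

Without the restriction to incoherent minima, four missing entries suffice. Let $d\ge3$, $\mathbf T=\mathbf 1^{\otimes3}$, $\mathbf x=\mathbf e_1-\mathbf e_2$ and $\mathbf A=\mathbf x^{\otimes3}$. Delete the four entries where $A=-1$. The observed residual is $\mathbf 1^{\otimes3}-(\mathbf e_1+\mathbf e_2)^{\otimes3}$, and its contraction with $\mathbf x$ in any mode vanishes. Hence $\mathbf A$ is stationary, and the Hessian in a tangent direction $\dot{\mathbf A}$ is proportional to the sum of squares of its observed entries.

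If that sum is zero, then $\dot{\mathbf A}$ is supported on $\{1,2\}^3$. There $\dot A/A$ is a linear combination of $1,x_i,x_j,x_k$. These four functions are orthogonal on the four observed corners, so $\dot{\mathbf A}=\mathbf 0$. Thus $\mathbf A$ is a stable spurious minimum.

## 4 Fitting One Block with the Wrong Ranks

In this section the counts are independent, and are either all Bernoulli$(p)$ or all Poisson$(p)$. Let $\nu\le p$ be their variance, so that the weights have mean one and standard deviation $\sigma=\sqrt\nu/p$.

For a small $\delta>0$, put $M=\lfloor d/r\rfloor$, and let $m$ be the largest power of two not exceeding $\delta^3M/\log d$. For $s\le r$, take orthogonal vectors $\mathbf b_1,\dots,\mathbf b_s\in\{\pm1\}^m$, such as columns of a Hadamard matrix. Split $[sM]$ into $s$ classes of size $M$, with indicator vectors $\mathbf a_1,\dots,\mathbf a_s$. Define the $sM\times m\times m$ tensors
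$$\mathbf S=\sum_{l=1}^s\mathbf a_l\otimes\mathbf b_l\otimes\mathbf b_l,\qquad \mathbf S_q=\sum_{l=1}^q\mathbf a_l\otimes\mathbf b_l\otimes\mathbf b_l .$$
All entries of $\mathbf S$ are $\pm1$, and all nonzero singular values of its unfoldings equal $m\sqrt M$.

We need to measure what a fit $\mathbf A$ to $\mathbf S$ could gain from one more direction in a single mode. Let $\mathbf X,\mathbf Y,\mathbf Z$ be its fiber spaces, and let $\mathbf G$ have entries $w(S-A)$. Define $g(\mathbf A)$ to be the largest of the operator norms
$$\|\mathcal M_1(\mathbf G\times_2\mathbf Y^\top\times_3\mathbf Z^\top)\|,\quad\|\mathcal M_2(\mathbf G\times_1\mathbf X^\top\times_3\mathbf Z^\top)\|,\quad\|\mathcal M_3(\mathbf G\times_1\mathbf X^\top\times_2\mathbf Y^\top)\| .$$

**Theorem 3.** *Let $2\le q<s\le r$, or $q=s=1$. There are $c_1,C_1,\delta_0>0$, depending only on $r$ and $\alpha$, such that the following holds. Suppose that $\delta\le\delta_0$, that $d$ is large enough in terms of $r,\alpha,\delta$, and that*
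$$\nu m^2\ge\delta^{-2}\log^3d.\tag{3}$$
*Then, with probability at least $1-C_1d^{-\alpha-1}$, the loss for $\mathbf S$ has a $c_1$-stable minimum $\widehat{\mathbf A}$ of ranks $(q^2,q,q)$ such that*
$$\Lambda_{\min}(\widehat{\mathbf A})\ge c_1\sigma\sqrt M,\qquad g(\widehat{\mathbf A})\le C_1\delta\sigma\sqrt M,$$
$$\ell(\widehat{\mathbf A})\le\frac{q+1/2}{m},\qquad\|\widehat{\mathbf A}-\mathbf S_q\|_{\max}\le C_1\frac{\sigma\sqrt{\log d}}{m}.$$
*Its loss is positive if $q<s$.*

The first two bounds have the same dependence on $\sigma$. Their ratio is controlled by the shape of the block alone, which is why additional observations do not help.

## 5 Direct Sums of Local Minima

We now give a deterministic rule for assembling blocks. Partition the three index sets into parts $I_a,J_a,K_a$, $a=0,1,\dots$. Suppose that $\mathbf T$ and $\mathbf A$ vanish outside the diagonal blocks $I_a\times J_a\times K_a$ with $a\ge1$. The label $0$ collects unused indices. Let $\mathbf A_a$ be the diagonal blocks of $\mathbf A$, with fiber spaces $\mathbf X_a,\mathbf Y_a,\mathbf Z_a$.

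**Theorem 4.** *Assume the following.*

(a) *Each $\mathbf A_a$ is a $c_1$-stable minimum of the loss for its block.*

(b) *Each $\mathbf A_a$ satisfies $g(\mathbf A_a)\le\Lambda_{\min}(\mathbf A)/4$.*

(c) *For all $a\ge0$, $i\in I_a$ and $b,c\ge1$ with $(b,c)\ne(a,a)$,*
$$\sum_{j\in J_b,\,k\in K_c}w(i,j,k)V_{jk}^2\ge\tfrac12\|\mathbf V\|_{\rm F}^2\qquad\text{for all }\mathbf V\in\mathbf Y_b\otimes\mathbf Z_c,$$
*and likewise for slices in the other two modes.*

*Then $\mathbf A$ is a $\min\{c_1,1/4\}$-stable minimum of $L$.*

Condition (b) says that the weakest direction in use is worth more than any direction a block could acquire.

## 6 Discussions

Theorems 1 and 2 show that the passage from Tucker decomposition to tensor completion changes the landscape almost immediately. The local uniqueness theorem of Xia and Yuan (2019) cannot be made global by increasing the sample size, even if only nondegenerate incoherent local minima are considered.

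The minima are not unique. Any $q$ components of each block can be retained, so a union bound gives $\binom53^3=1000$ of them in example (1). Their cores are nearly singular when the sample is large, because $\widehat{\mathbf A}$ is close to a tensor of ranks $(q,q,q)$. This is consistent with their disappearance under complete observation.

Theorem 1 is a worst-case statement about $\mathbf T$. It does not cover tensors of rank one or tensors with uniformly random factors, and it does not estimate how often a randomly initialized algorithm is trapped. We also do not know whether a fitted rank much larger than $r^2$ restores a benign landscape.

## 7 Proofs

Constants $c,C>0$ depend only on $r$ and $\alpha$ and may change from line to line. In the proof of Theorem 3 they do not depend on $\delta$. We write $|\cdot|$ for the Euclidean or Frobenius norm of a vector or matrix.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6) in the following form. The Poisson case follows by taking limits of sums of Bernoulli variables.

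**Lemma 1.** *Let the weights be as in Section 4. Let $\mathbf B_\omega$ be fixed matrices with dimensions at most $d^2$ and $\|\mathbf B_\omega\|\le1$. Suppose that $\|\sum\mathbf B_\omega\mathbf B_\omega^\top\|$ and $\|\sum\mathbf B_\omega^\top\mathbf B_\omega\|$ are at most $V$, where $\nu V\ge\log d$. Then, with probability at least $1-d^{-\alpha-2}$,*
$$\Big\|\sum_\omega(w(\omega)-1)\mathbf B_\omega\Big\|\le C\sigma\sqrt{V\log d}.$$

### Proof of Theorem 1

Fix $\delta\le\delta_0$ with $C_1\delta\le c_1/4$. Choose $s_1,s_2,s_3>q$ with sum $r-h$. For $a=1,2,3$, take the block of Section 4 with $s=s_a$, and orient its long side along mode $a$. Add $h$ blocks with $s=1$. The side lengths in each mode sum to at most $rM\le d$, so the blocks fit on the diagonal of a $d\times d\times d$ tensor $\mathbf T$.

This tensor is orthogonally decomposable, with $r$ equal coefficients $m\sqrt M$. Its leverage is $\max_as_a/m$. Hence $\kappa(\mathbf T)=1$ and
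$$\frac{d(q+1)}{rm}\le\mu(\mathbf T)\le C\log d .$$

First suppose that the counts are independent. Since $m\ge cd/\log d$, the sample size assumption implies (3). Apply Theorem 3 to every block, using $q=1$ for the last $h$ blocks, and let $\mathbf A$ be the direct sum of the resulting minima. Each of its ranks is $q^2+2q+h=R$. Conditions (a) and (b) of Theorem 4 hold by the choice of $\delta$.

For (c), condition on the weights in the diagonal blocks. These determine $\mathbf A$ and are independent of the weights in (c). Let $\mathbf v_{jk}$ be the Kronecker product of row $j$ of $\mathbf Y_b$ and row $k$ of $\mathbf Z_c$. Then $\sum\mathbf v_{jk}\mathbf v_{jk}^\top=\mathbf I$ and $|\mathbf v_{jk}|^2\le r^2/m^2$. Lemma 1, applied to $(m/r)^2\mathbf v_{jk}\mathbf v_{jk}^\top$ with $V=m^2$, gives
$$\Big\|\sum_{j,k}(w(i,j,k)-1)\mathbf v_{jk}\mathbf v_{jk}^\top\Big\|\le C\frac{\sigma\sqrt{\log d}}m\le\frac12 .$$
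The last step uses (3) and $\sigma\le\nu^{-1/2}$. After a union bound over slices and blocks, the total failure probability is at most $Cd^{-\alpha-1}$.

Theorem 4 now shows that $\mathbf A$ is stable. Its loss is positive, and
$$\mu(\mathbf A)\le\frac{d(q+1/2)}{Rm}<\mu(\mathbf T).$$
The Eckart–Young theorem, applied to a short mode of each block, gives
$$\|\mathbf A-\mathbf T\|_{\rm F}^2\ge\sum_{a=1}^3(s_a-q)m^2M=\frac{r-h-3q}{r}\|\mathbf T\|_{\rm F}^2 .$$

Finally, consider sampling with replacement. Its law is that of independent Poisson$(p)$ counts conditioned on their total being $n$. On a set containing a fraction $\pi\le1/2$ of the entries, its density relative to the Poisson law is therefore at most
$$\frac{\max_j\mathbb P\{\operatorname{Poisson}(n(1-\pi))=j\}}{\mathbb P\{\operatorname{Poisson}(n)=n\}}\le C,$$
by Stirling's formula. Each event in our union bound depends only on the diagonal blocks and at most one slice. Together these contain fewer than half of the entries. The failure probability thus remains at most $Cd^{-\alpha-1}\le d^{-\alpha}$, uniformly in $n$. ∎

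### Proof of Theorem 2

Let $(\mathbf X_1,\mathbf X_2,\mathbf X_3)$ be the local minimum and $\mathbf A$ a best fit there. Let $\mathbf U_a$ be the fiber spaces of $\mathbf T$. Write $\mathbf E$ for the restriction of $\mathbf A-\mathbf T$ to $\mathcal E$, so that the observed residual is $\mathbf G=\mathbf T+\mathbf E-\mathbf A$.

Let $\mathbf J_a$ project onto the mode-$a$ coordinates that occur in $\mathcal E$. Bounding operator norms by Frobenius norms gives
$$\|\mathbf J_a\mathbf P_{\mathbf X_a}\|,\ \|\mathbf J_a\mathbf P_{\mathbf U_a}\|\le(|\mathcal E|\mu R/d)^{1/2}\le0.1.\tag{4}$$

**First order conditions.** For any matrix $\mathbf K$, the tensor $\mathbf A\times_1(\mathbf I+t\mathbf K)$ is feasible for nearby subspaces when $t$ is small. Local minimality yields $\mathcal M_1(\mathbf G)\mathcal M_1(\mathbf A)^\top=\mathbf 0$. Thus
$$\mathcal M_1(\mathbf A)=\mathcal M_1(\mathbf T+\mathbf E)\boldsymbol\Pi,\tag{5}$$
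where $\boldsymbol\Pi$ projects onto the row space of $\mathcal M_1(\mathbf A)$. This row space lies in $\mathbf X_2\otimes\mathbf X_3$. By (4),
$$\|\mathbf A\times_1\mathbf P_{\mathbf U_1}^\perp\|_{\rm F}\le\|\mathcal M_1(\mathbf E)\boldsymbol\Pi\|_{\rm F}\le0.01\|\mathbf E\|_{\rm F}.$$
The same holds in the other modes. With $\mathbf B=(\mathbf P_{\mathbf U_1},\mathbf P_{\mathbf U_2},\mathbf P_{\mathbf U_3})\cdot(\mathbf A-\mathbf T)$, we obtain
$$\|\mathbf A-\mathbf T-\mathbf B\|_{\rm F}\le0.03\|\mathbf E\|_{\rm F}.\tag{6}$$

**Spare directions.** Call mode $a$ *full* if $\mathcal M_a(\mathbf A)$ has rank $R$. Put $\overline{\mathbf X}_a=\mathbf X_a$ in a full mode, and $\overline{\mathbf X}_a=\mathbb R^d$ otherwise. The $R$-dimensional subspaces near $\mathbf X_a$ that contain the mode-$a$ fiber space of $\mathbf A$ together span $\overline{\mathbf X}_a$.

For any triple of such subspaces, $\mathbf A$ is feasible and, by local minimality, still optimal. So $\mathbf G$ is orthogonal to their tensor product. If $\mathcal P$ projects onto $\overline{\mathbf X}_1\otimes\overline{\mathbf X}_2\otimes\overline{\mathbf X}_3$, it follows that
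$$\mathcal P(\mathbf A-\mathbf T)=\mathcal P\mathbf E.\tag{7}$$

**Full modes.** If mode $a$ is full, (5) gives $(\mathbf I-\mathbf J_a)\mathbf X_a\subset(\mathbf I-\mathbf J_a)\mathbf U_a$. By (4), the left side has dimension $R$, so the two spaces are equal. Each $\mathbf u\in\mathbf U_a$ therefore has an $\mathbf x\in\mathbf X_a$ with $(\mathbf I-\mathbf J_a)(\mathbf x-\mathbf u)=\mathbf 0$. Again by (4),
$$|\mathbf x-\mathbf u|\le|\mathbf J_a\mathbf x|+|\mathbf J_a\mathbf u|\le0.21|\mathbf u| .$$
Hence $|\mathbf P_{\mathbf X_a}\mathbf u|\ge0.97|\mathbf u|$, and so $\|\mathcal P\mathbf B\|_{\rm F}\ge0.9\|\mathbf B\|_{\rm F}$.

Each fiber space of $\mathcal P\mathbf B$ lies in $\mathbf X_a$ or in $\mathbf U_a$. Using (7), then (4) and (6),
$$\|\mathcal P\mathbf B\|_{\rm F}^2=\langle\mathbf E,\mathcal P\mathbf B\rangle-\langle\mathbf A-\mathbf T-\mathbf B,\mathcal P\mathbf B\rangle\le0.031\|\mathbf E\|_{\rm F}\|\mathcal P\mathbf B\|_{\rm F}.$$
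Together with (6), this gives $\|\mathbf A-\mathbf T\|_{\rm F}\le0.07\|\mathbf E\|_{\rm F}\le0.07\|\mathbf A-\mathbf T\|_{\rm F}$. Thus $\mathbf A=\mathbf T$. ∎

### Proof of Theorem 3

Put $\varepsilon=\sigma/m$ and $\tau=\varepsilon\sqrt{\log d}$. Since $\sigma\le\nu^{-1/2}$, condition (3) implies
$$\tau\le\delta/\log d,\qquad\tau^2\sqrt{\log d}\le\delta\varepsilon.\tag{8}$$
Write $\operatorname{av}$ for the average over the block, and $\|u\|_{\rm av}=(\operatorname{av}|u|^2)^{1/2}$.

Let $\mathbf B=m^{-1/2}(\mathbf b_1,\dots,\mathbf b_q)$, which has orthonormal columns. Denote row $j$ of $\sqrt m\,\mathbf B$ by $y_j^0$ or $z_j^0$, according to the mode. Let $I'$ be the union of the classes $l>q$. Set $\beta_i^0=\mathbf e_l\mathbf e_l^\top\in\mathbb R^{q\times q}$ for $i$ in class $l\le q$, and $\beta_i^0=0$ for $i\in I'$.

For $\theta=(\beta,y,z)$, define $A_\theta(i,j,k)=y_j^\top\beta_iz_k$. Then $\mathbf A_{\theta^0}=\mathbf S_q$. The missed part $\mathbf D=\mathbf S-\mathbf S_q$ satisfies
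$$\sum_jD_{ijk}y_j^0=0,\qquad\sum_kD_{ijk}z_k^0=0,\qquad D_{ijk}\beta_i^0=0.\tag{9}$$
For $i\in I'$, let $\mathbf H_i\in\mathbb R^{m\times q}$ have $j$th row
$$\frac1{\sigma\sqrt m}\sum_k(w(i,j,k)-1)D_{ijk}(z_k^0)^\top .$$
The next lemma is proved in the Appendix.

**Lemma 2.** (i) *Fix a tensor $\phi$ with $\|\phi\|_{\max}\le1$. With probability at least $1-Cd^{-\alpha-2}$, all functions $u,u'$, each depending on just one of the three indices, satisfy*
$$|\operatorname{av}[(w-1)\phi uu']|\le C\tau\|u\|_{\rm av}\|u'\|_{\rm av}.$$

(ii) *If $q<s$, then with probability at least $1-Cd^{-\alpha-1}$, all $\mathbf V,\mathbf V'\in\mathbb R^{m\times q}$ satisfy*
$$\Big|\frac1{|I'|}\sum_{i\in I'}\langle\mathbf H_i,\mathbf V\rangle\langle\mathbf H_i,\mathbf V'\rangle-\langle\mathbf V,\mathbf V'\rangle\Big|\le\delta|\mathbf V||\mathbf V'|.\tag{10}$$

We use (i) for a bounded number of deterministic tensors $\phi$, and for their versions with one slice set to zero. We use (ii) also with modes 2 and 3 exchanged. Assume all these events. In particular, $\operatorname{av}[wu^2]\le2\|u\|_{\rm av}^2$ for every function $u$ of one index.

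**Local convexity.** Let $v$ range over the slices of all three modes. Write $\theta_v$ for the corresponding $\beta_i$, $y_j$ or $z_k$, and $n_v\in\{sM,m\}$ for the side length of that mode. Define
$$\|\Delta\|_*^2=\sum_v\frac{|\Delta_v|^2}{n_v},\qquad\|\Delta\|_\infty=\max_v|\Delta_v| .$$
To fix the bases, put $P(y)=\operatorname{av}(y^0y^\top)$ and $P(z)=\operatorname{av}(z^0z^\top)$, and consider
$$f(\theta)=\tfrac12\operatorname{av}[w(A_\theta-S)^2]+\tfrac12|P(y)-\mathbf I|^2+\tfrac12|P(z)-\mathbf I|^2 .$$
Let $f^v$ be the same function with the weights in slice $v$ replaced by one.

Let $\mathcal H$ be the Hessian at $\theta^0$ when all weights equal one. The terms in it that involve the residual $\mathbf D$ vanish by (9). Decompose $\Delta y_j=P^\top y_j^0+y_j^\perp$ and $\Delta z_k=Q^\top z_k^0+z_k^\perp$, where $P=P(\Delta y)$ and $Q=P(\Delta z)$. Orthogonality and $\operatorname{av}[(\beta^0)^2]=\mathbf I/s$ give
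$$\mathcal H[\Delta,\Delta]=\|\Delta\beta+P\beta^0+\beta^0Q^\top\|_{\rm av}^2+\frac{\|y^\perp\|_{\rm av}^2+\|z^\perp\|_{\rm av}^2}s+|P|^2+|Q|^2\ge c\|\Delta\|_*^2.\tag{11}$$

The Hessian of a single squared residual is a quadratic form in $(\Delta\beta_i,\Delta y_j,\Delta z_k)$. At $\theta^0$ its coefficients are bounded and deterministic, so Lemma 2(i) applies to them. For $\|\theta-\theta^0\|_\infty\le1$, the coefficients change by at most $C\|\theta-\theta^0\|_\infty$. Therefore
$$\big|(\nabla^2f(\theta)-\mathcal H)[\Delta,\Delta']\big|\le C(\tau+\|\theta-\theta^0\|_\infty)\|\Delta\|_*\|\Delta'\|_*,\tag{12}$$
and likewise for every $f^v$. For a small constant $c_0$, all these functions are thus $c$-strongly convex in $\|\cdot\|_*$ on the convex set
$$\mathcal K=\{\theta:\|\theta-\theta^0\|_\infty\le c_0\}.$$

**The minimizer is interior.** Let $\widehat\theta$ and $\theta^v$ minimize $f$ and $f^v$ on $\mathcal K$. Set $\theta^v=\theta^0$ if $f^v$ is not strictly convex there. Then $\theta^v$ is always defined and is independent of the weights in slice $v$.

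By (9) and Lemma 2(i), the gradients of $f$ and $f^v$ at $\theta^0$ have dual norm at most $C\tau$. Hence
$$\|\widehat\theta-\theta^0\|_*\le C\tau,\qquad\|\theta^v-\theta^0\|_*\le C\tau.\tag{13}$$
Strong convexity and the optimality conditions for the two minimizers give
$$c\|\theta^v-\widehat\theta\|_*^2\le\nabla(f-f^v)(\theta^v)[\theta^v-\widehat\theta].$$
The gradient on the right is $(sMm^2)^{-1}$ times a sum of $sMm^2/n_v\ge m^2$ terms. Each term is $w(\omega)-1$ times a functional of dual norm at most $C\sqrt{sM}$. Lemma 1, conditional on $\theta^v$, and a union bound over $v$ give
$$\|\theta^v-\widehat\theta\|_*\le\frac{C\sigma\sqrt{sM}}{sMm^2}\sqrt{\frac{sMm^2\log d}{n_v}}=\frac{C\tau}{\sqrt{n_v}} .$$
In particular, $|\widehat\theta_v-\theta_v^v|\le C\tau$.

Now obtain $\theta'\in\mathcal K$ from $\theta^v$ by resetting component $v$ to $\theta_v^0$. Strong convexity and optimality of $\theta^v$ give
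$$|\theta_v^v-\theta_v^0|\le Cn_v|\partial_vf^v(\theta')| .$$
The function $n_v\partial_vf^v$ involves no random weights. It is a slice average of fixed polynomials, plus the contribution of $P(y)-\mathbf I$ or $P(z)-\mathbf I$. It vanishes at $\theta^0$ by (9). Since $\theta'_v=\theta_v^0$, its norm at $\theta'$ is at most $C\|\theta'-\theta^0\|_*$, which is at most $C\tau$ by (13). We conclude that
$$\|\widehat\theta-\theta^0\|_\infty\le C\tau<c_0.\tag{14}$$

Thus $\nabla f(\widehat\theta)=0$. Put $\widehat{\mathbf A}=\mathbf A_{\widehat\theta}$. The entrywise bound in the theorem follows from (14). If $q<s$, the loss is positive: the residuals on the slices in $I'$ have magnitude at least $1/2$, and these slices have positive total weight by Lemma 2(i).

The first term of $f$ is invariant under $y_j\mapsto Q^\top y_j$, $\beta_i\mapsto Q^{-1}\beta_i$. Stationarity along these changes gives $P(\widehat y)^\top(P(\widehat y)-\mathbf I)=0$. Since $P(\widehat y)$ is invertible by (14), it equals $\mathbf I$. Likewise $P(\widehat z)=\mathbf I$.

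If $q=s=1$, then $\widehat{\mathbf A}=\mathbf S$, and all remaining claims except stability are immediate. We assume $q<s$ until the last step.

**First order expansion.** Let $\Gamma_i=\varepsilon\mathbf B^\top\mathbf H_i$ for $i\in I'$, and $\Gamma_i=0$ otherwise. By (9) and (11), every direction $\Delta'$ satisfies
$$-\nabla f(\theta^0)[\Delta']=\operatorname{av}\langle\Gamma_i,\Delta'\beta_i\rangle=\mathcal H[(\Gamma,0,0),\Delta'].$$
Write $\Delta=\widehat\theta-\theta^0$. Integrating the Hessian from $\theta^0$ to $\widehat\theta$ and using (11)–(14), we get
$$\|\Delta\beta-\Gamma\|_{\rm av}+\|\Delta y\|_{\rm av}+\|\Delta z\|_{\rm av}\le C\tau^2.\tag{15}$$

**Singular values and leverage.** For $\Xi\in\mathbb R^{q\times q}$, put $x_i=\langle\widehat\beta_i,\Xi\rangle$. By (15) and (8),
$$x_i=\varepsilon\langle\mathbf H_i,\mathbf B\Xi\rangle+\rho_i\quad(i\in I'),\qquad\frac1{|I'|}\sum_{i\in I'}\rho_i^2\le C\delta^2\varepsilon^2|\Xi|^2.\tag{16}$$
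For small $\delta$, (10) now gives
$$\|x\|_{\rm av}\ge c\varepsilon|\Xi|.\tag{17}$$
By (14), the matrices with rows $\widehat y_j$ and $\widehat z_k$ have singular values $\sqrt m(1+O(\tau))$. So the vectors $x$ form the mode-1 fiber space of $\widehat{\mathbf A}$, and
$$\sigma_{q^2}(\mathcal M_1(\widehat{\mathbf A}))\ge c\varepsilon m\sqrt M=c\sigma\sqrt M .$$
Also $\|\widehat{\mathbf A}-\mathbf S_q\|_{\rm F}\le C\tau m\sqrt M$. The other two unfoldings therefore have rank $q$, with smallest nonzero singular value at least $m\sqrt M/2\ge\sigma\sqrt M/2$. This proves the claims about the ranks and $\Lambda_{\min}$.

Suppose that $\|x\|_{\rm av}=1$. By (14) and (17),
$$x_i=\langle\beta_i^0,\Xi\rangle+O(\sqrt{\log d}).$$
The first term is constant on each of the $s$ classes and has root mean square $O(\sqrt{\log d})$. Hence
$$\max_i|x_i|\le C\sqrt{\log d}.\tag{18}$$
The leverage in mode 1 is thus at most $C\log d/M\le C\delta^3/m\le1/m$. In the other modes it is at most $(q+C\tau)/m$, by (14).

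**The gain from one more direction.** Let $G=w(S-\widehat A)$. Stationarity in $\beta_i$ says that
$$\sum_{j,k}G_{ijk}\widehat y_j\widehat z_k^\top=0\quad\text{for every }i.\tag{19}$$
So the mode-1 term in $g(\widehat{\mathbf A})$ is zero. For mode 2, take $x$ in the mode-1 fiber space and any $\eta\in\mathbb R^m$, with $\|x\|_{\rm av}=\|\eta\|_{\rm av}=1$. We claim that
$$|\operatorname{av}[G_{ijk}x_i\eta_j\widehat z_k]|\le C\delta\varepsilon.\tag{20}$$

By (19), replacing $\eta_j$ with $\eta_j-\widehat y_j^\top\operatorname{av}(y^0\eta)$ does not change the left side. Since $P(\widehat y)=\mathbf I$, we may assume that $\mathbf B^\top\eta=0$ and $\|\eta\|_{\rm av}\le C$. Expand
$$(S-\widehat A)_{ijk}\widehat z_k=D_{ijk}z_k^0-\big((y_j^0)^\top\Delta\beta_iz_k^0\big)z_k^0+O(|\Delta y_j|+|\Delta z_k|).$$

The remainder contributes at most $C\tau^2\sqrt{\log d}$ to (20), by (18), (15) and Cauchy–Schwarz.

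The second term contributes zero if $w$ is replaced by one, because $\mathbf B^\top\eta=0$. Apply Lemma 2(i) coordinatewise, with $u_i$ an entry of $x_i\Delta\beta_i$ and $u'_j=\eta_j$. Since $\|u\|_{\rm av}\le C\tau$ by (14), the contribution is at most $C\tau^2$.

By (9), the first term contributes to coordinate $l$ the amount
$$\frac{\varepsilon}{sM}\sum_{i\in I'}x_i\big\langle\mathbf H_i,m^{-1/2}\eta\mathbf e_l^\top\big\rangle .$$
Substitute (16). The matrices $\varepsilon\mathbf B\Xi$ and $m^{-1/2}\eta\mathbf e_l^\top$ are orthogonal, and both have bounded norm, the former by (17). Their contribution is at most $C\delta\varepsilon$ by (10). Cauchy–Schwarz and (10) give the same bound for the contribution of $\rho$. In view of (8), this proves (20).

Passing to unit vectors multiplies (20) by at most $C\sqrt{sMm^2}$. The mode-2 matrix in the definition of $g$ has $q^3$ columns, so its norm is at most $C\delta\sigma\sqrt M$. Mode 3 is symmetric.

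**Stability.** On the affine space $P(y)=P(z)=\mathbf I$, the map $\theta\mapsto\mathbf A_\theta$ is a chart for the tensors of ranks $(q^2,q,q)$ near $\widehat{\mathbf A}$. Indeed, their second and third fiber spaces have unique bases normalized in this way, and these determine the $\beta_i$. On this space the loss equals $sMm^2f$. A direction $\Delta'$ produces a tangent tensor $\dot{\mathbf A}$ with $\|\dot{\mathbf A}\|_{\rm F}^2\le CsMm^2\|\Delta'\|_*^2$. Strong convexity of $f$ therefore makes $\widehat{\mathbf A}$ a $c$-stable minimum. ∎

### Proof of Theorem 4

Choose block diagonal bases $\mathbf X,\mathbf Y,\mathbf Z$, so that the core is block diagonal, with blocks $\mathbf C_a$. A straight line in the coordinates (2) gives a curve $\mathbf A+t\dot{\mathbf A}+t^2\ddot{\mathbf A}+O(t^3)$. With $G=w(T-A)$, the first two derivatives of $L$ at $t=0$ are
$$-\langle\mathbf G,\dot{\mathbf A}\rangle\qquad\text{and}\qquad\sum_\omega w(\omega)\dot A(\omega)^2-2\langle\mathbf G,\ddot{\mathbf A}\rangle .$$
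The tensor $\mathbf G$ is supported on the diagonal blocks, which we denote by $\mathbf G_a$.

Let $\dot{\mathbf X}_{ab}$ consist of the rows of $\dot{\mathbf X}$ in $I_a$ and the columns belonging to block $b$. Decompose the other variables similarly. The diagonal block $\dot{\mathbf A}_{aaa}$ depends only on the *internal* variables $\dot{\mathbf X}_{aa},\dot{\mathbf Y}_{aa},\dot{\mathbf Z}_{aa},\dot{\mathbf C}_{aaa}$. By (a), the first derivative vanishes. Also by (a), the purely internal terms contribute at least $c_1\sum_a\|\dot{\mathbf A}_{aaa}\|_{\rm F}^2$ to the second derivative.

Let $\dot{\mathbf A}_{\rm off}$ be the off-diagonal part of $\dot{\mathbf A}$. For $a\ne b$ and $b\ge1$,
$$\dot{\mathbf A}_{abb}=(\mathbf X_a,\mathbf Y_b,\mathbf Z_b)\cdot\dot{\mathbf C}_{abb}+(\dot{\mathbf X}_{ab},\mathbf Y_b,\mathbf Z_b)\cdot\mathbf C_b,$$
where the first term is absent if $a=0$. Similar formulas hold for $\dot{\mathbf A}_{bab}$ and $\dot{\mathbf A}_{bba}$. For three distinct positive labels, $\dot{\mathbf A}_{abc}=(\mathbf X_a,\mathbf Y_b,\mathbf Z_c)\cdot\dot{\mathbf C}_{abc}$. All remaining blocks vanish. Applying (c) slice by slice gives
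$$\sum_\omega w(\omega)\dot A_{\rm off}(\omega)^2\ge\tfrac12\|\dot{\mathbf A}_{\rm off}\|_{\rm F}^2 .$$
Moreover, with $\lambda=\Lambda_{\min}(\mathbf A)$, the relation $\mathbf X_a^\top\dot{\mathbf X}_{ab}=\mathbf 0$ implies
$$\|\dot{\mathbf A}_{abb}\|_{\rm F}^2\ge\|\dot{\mathbf C}_{abb}\|_{\rm F}^2+\lambda^2\|\dot{\mathbf X}_{ab}\|_{\rm F}^2.\tag{21}$$

It remains to bound the terms of $\langle\mathbf G,\ddot{\mathbf A}\rangle$ that are not purely internal. A term such as $(\dot{\mathbf X},\dot{\mathbf Y},\mathbf Z)\cdot\mathbf C$ contributes none, because $\mathbf Z$ and $\mathbf C$ are both block diagonal. The term $(\dot{\mathbf X},\mathbf Y,\mathbf Z)\cdot\dot{\mathbf C}$ contributes to the second derivative at most
$$2\sum_{a\ne b}\big|\big\langle\mathbf G_a,(\dot{\mathbf X}_{ab},\mathbf Y_a,\mathbf Z_a)\cdot\dot{\mathbf C}_{baa}\big\rangle\big|\le\frac\lambda2\sum_{a\ne b}\|\dot{\mathbf X}_{ab}\|_{\rm F}\|\dot{\mathbf C}_{baa}\|_{\rm F}\le\frac14\sum_{a\ne b}\|\dot{\mathbf A}_{abb}\|_{\rm F}^2$$
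in absolute value, by (b) and (21). The corresponding bounds for the other two modes involve disjoint families of off-diagonal blocks. The second derivative is therefore at least
$$c_1\sum_a\|\dot{\mathbf A}_{aaa}\|_{\rm F}^2+\tfrac14\|\dot{\mathbf A}_{\rm off}\|_{\rm F}^2 .$$
At a stationary point the second derivative depends only on the velocity of the curve, so this proves the theorem. ∎

## A Proof of Lemma 2

(i) Suppose that $u$ depends on mode $a$ and $u'$ on mode $b$, with side lengths $n_a$ and $n_b$. We allow $a=b$. Apply Lemma 1 to $\phi(\omega)\mathbf e_{\omega_a}\mathbf e_{\omega_b}^\top$, with $V=sMm^2/\min\{n_a,n_b\}\ge m^2$. After normalization, the bound on the bilinear form is
$$\frac{C\sigma\sqrt{V\log d}\,\sqrt{n_an_b}}{sMm^2}=C\tau\sqrt{\frac{\max\{n_a,n_b\}}{sM}}\le C\tau .$$

(ii) The vectors $\mathbf h_i=\operatorname{vec}(\mathbf H_i)$, $i\in I'$, are independent. They have identity covariance, because $D_{ijk}^2=1$ and $\sum_kz_k^0(z_k^0)^\top=m\mathbf I$.

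We use Talagrand's inequality in the following form (Klein and Rio, 2005). If $\mathbf h$ has identity covariance and is a sum of independent centered vectors of norm at most $U$, then
$$\mathbb P\big\{|\mathbf h|>C(\mathbb E|\mathbf h|+\sqrt t+Ut)\big\}\le e^{-t}.$$
For Bernoulli counts this applies to $\mathbf h_i$ with $\mathbb E|\mathbf h_i|\le\sqrt{mq}$ and $U=\sqrt{q/(\nu m)}$. The resulting bound passes to the Poisson limit. By (3), $U\log d\le\sqrt{qm}$. Hence $|\mathbf h_i|^2\le Cm$ outside an event of probability $d^{-\alpha-2}$, and $\mathbb E|\mathbf h_i|^4\le Cm^2$.

Replace $\mathbf h_i$ by zero on that event. By Cauchy–Schwarz, this changes its second moment matrix by at most $Cmd^{-(\alpha+2)/2}\le\delta/4$ for large $d$. We now have at least $M$ independent positive semidefinite matrices $\mathbf h_i\mathbf h_i^\top$, each of norm at most $Cm$. By the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1), their average is within $\delta$ of the identity, except with probability
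$$2mq\exp(-c\delta^2M/m)\le2mq\,d^{-c/\delta}.$$
For small $\delta$ this is at most $d^{-\alpha-1}$. The probability that any vector was replaced is also at most $d^{-\alpha-1}$, which proves (10). ∎
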